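# Block Coordinate Descent: An Optimal Time–Memory Trade-off for Mixed Precision Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how many stochastic gradients are needed to train $d$ low precision weights when the optimizer keeps only $S$ additional bits. Let $T_0$ be the sample complexity with unlimited memory, and let $\kappa\gg1$ be the ratio of the error floor of in-place SGD to the target error. For smooth convex losses in high dimension and $S\ge d\kappa^{-1/4}$, we prove that the minimax sample complexity is

$$\Theta\Big(T_0\Big(1+\frac{d\log\kappa}{S}\Big)\Big).$$

The lower bound allows arbitrary update rules that see the full gradient and change every weight at every step. The upper bound is attained by the block scheme behind BAdam. Thus shrinking the optimizer state by a factor $D$ costs a factor $\Theta(D)$ in samples, and no other way of saving memory does better. We also prove the trade-off for finding stationary points of nonconvex losses when the noise is large.

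## 1 Introduction

Large models are usually trained in mixed precision [1]. Gradients are evaluated at 16-bit weights, while the optimizer collects small updates in high precision buffers that are several times larger than the model.

**Backgrounds.** BAdam, proposed by Luo, Yu and Li [2], keeps these buffers for only one of $D$ parameter blocks. This lowers the memory from 18 to $2+16/D$ bytes per parameter and retains precise updates and gradient accumulation. LOMO [3] gives up both features and writes each gradient directly into the weights.

The block approach looks wasteful, since each data batch serves only a $1/D$ fraction of the model. One might hope to do better by combining dense in-place updates with a small state, such as a low-rank projection [4], shared statistics [5], or a few bits of rounding error per weight. The analysis in [2] uses exact gradients and does not address this possibility. Communication lower bounds do not exclude it either, because an optimizer can write $d$ fresh numbers into the weights at every step.

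This leads to our question: *is block coordinate descent the best use of a small optimizer state?*

**Main results.** In the minimax sense, it is.

**(C.1)** For smooth convex losses, we determine the sample complexity as a function of the state size, up to absolute constants (Theorem 2.1). The optimal method is a gradient-accumulating form of BSGD, the variant of BAdam with SGD's update rule.

**(C.2)** For nonconvex losses with large noise, we show that the lower bound $L\Delta\sigma^2/\delta^4$ of Arjevani et al. [6] must be multiplied by the same memory factor (Theorem 2.2). The block method matches this up to a logarithm, and up to a constant when the noise is larger still.

**(C.3)** We bound what an optimizer can gain by reading the weights and using them as storage (Theorem 2.3).

| Method | State in bits | Samples |
|---|---|---|
| Dense accumulator | $O(d\log\kappa)$ | $O(T_0)$ |
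| In-place SGD | $0$ | guarantee stalls at $\kappa$ times the target error |
| BSGD with $D$ blocks | $O(\frac dD\log\kappa)$ | $O(DT_0)$ |
| **Any optimizer** | $O(\frac dD\log\kappa)$ | $\Omega(DT_0)$ |

*Table 1: Summary in the setting of Theorem 2.1.*

Throughout, $c$ and $C$ denote sufficiently small and sufficiently large absolute constants. The symbols $\lesssim$ and $\asymp$ hide absolute constants. Entropies are in nats.

## 2 The Time–Memory Trade-off

### 2.1 Model Description and Complexity Results

**Weights and gradients.** The weights lie on the grid $q\mathbb Z^d$ and start at $\theta^0=0$. We call $r=q\sqrt d$ the rounding radius. At step $k$, a fresh sample gives $g^k\in\mathbb R^d$ such that, conditionally on the past,

$$\mathbb E g^k=\nabla\mathcal L(\theta^k),\qquad \mathbb E\|g^k-\nabla\mathcal L(\theta^k)\|^2\le\sigma^2 .$$

**Optimizers.** An *$S$-bit optimizer* is a sequence of measurable maps

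$$(s^{k+1},\ \theta^{k+1}-\theta^k)=\mathcal A_k(s^k,g^k;\mathrm{seed})\ \in\ \{0,1\}^S\times q\mathbb Z^d. \tag{1}$$

The clock, the random seed, the problem constants and all computation within a step are free. Only the state carried between steps is charged.

The model includes real-valued updates followed by deterministic or stochastic rounding. It includes moments, projections and error buffers in any format, and a master copy stored as an offset from the weights. As with SGD and Adam, the update depends on the weights only through gradients. Theorem 2.3 removes this restriction.

Let $T^*(S)$ be the least $T$ such that some $S$-bit optimizer makes $\theta^T$ meet the stated goal with probability at least $2/3$, for every admissible loss and oracle.

**Theorem 2.1 (convex losses).** *Consider convex $L$-smooth losses with a minimizer of norm at most $R$, and the goal $\mathcal L(\theta)-\min\mathcal L\le\varepsilon$. Put*

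$$T_0=R^2\sigma^2/\varepsilon^2,\qquad \kappa=r\sigma/\varepsilon .$$

*Suppose that $32Lr^2\le\varepsilon\le cLR^2$, $\kappa\ge C\log(2R/r)$ and $d\ge\kappa T_0$. Then, for every $S\ge d\kappa^{-1/4}$,*

$$T^*(S)\asymp T_0\Big(1+\frac{d\log\kappa}{S}\Big).$$

The conditions on $\varepsilon$ say that the grid is fine enough for the goal and that the goal is nontrivial. The condition on $d$ says that parameters outnumber samples, which is the regime motivating [2]. The condition on $\kappa$ is needed up to its logarithm, since no state is required when $\kappa\le c$; see Section 2.2.

**Theorem 2.2 (nonconvex losses).** *Consider $L$-smooth losses with $\mathcal L(0)-\inf\mathcal L\le\Delta$, and the goal $\|\nabla\mathcal L(\theta)\|\le\delta$. Put*

$$T_0=L\Delta\sigma^2/\delta^4,\qquad \kappa=r\sigma/\Delta .$$

*Suppose that $32L^2r^2\le\delta^2\le cL\Delta$, $\kappa\ge C\log(\Delta/(Lr^2))$ and $d\ge\kappa T_0$. Then, for every $S\ge d\kappa^{-1/4}$,*

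$$T_0\Big(1+\frac{d\log\kappa}{S}\Big)\ \lesssim\ T^*(S)\ \lesssim\ T_0\Big(1+\frac{d\log(\kappa L\Delta/\delta^2)}{S}\Big).$$

The two sides agree up to a constant once $\kappa$ exceeds a fixed positive power of $L\Delta/\delta^2$.

**Theorem 2.3 (readable weights).** *Suppose that $\mathcal A_k$ may also depend on $\theta^k$. The lower bounds remain valid with $S$ replaced by $S+d\log(2R/r)$ in Theorem 2.1, and by $S+d\log(\Delta/(Lr^2))$ in Theorem 2.2.*

For example, if finetuning moves a typical weight by a bounded number of grid steps, reading the weights is worth only $O(1)$ bits per parameter.

The lower bounds are proved in Appendix A and rest on two facts. First, writing information that the state does not remember raises the conditional entropy of the weights, and noisy gradients remove this entropy only slowly. Second, adding up $W$ noisy gradients occupies memory at each of $\log W$ time scales.

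### 2.2 Analysis of Memory Consumption and Sample Complexity

Let $\mathrm{Round}_h$ denote independent unbiased rounding of each entry to an adjacent multiple of $h$. Its variance is at most $h^2/4$ per entry. Split the coordinates into $D$ blocks of sizes $d_i\le\lceil d/D\rceil$.

**Algorithm 1: BSGD with a quantized accumulator.** The inputs are $\alpha$, $K$ and $n$. Draw a number uniformly from $\{0,\dots,n-1\}$, make that many visits, and then stop updating. Each visit proceeds as follows.

1. Draw a block $i$ uniformly and set $v=0\in\mathbb R^{d_i}$.
2. Repeat $K$ times, keeping the weights fixed:
   - Add block $i$ of a fresh gradient to $v$.
   - Let $h=2^e\sigma/\sqrt d$, where $e\ge0$ is the least integer for which $h\ge\|v\|/\sqrt{Kd_i}$.
   - Replace $v$ by $\mathrm{Round}_h(v)$.
3. Subtract $\mathrm{Round}_q(\alpha v/K)$ from block $i$ of the weights, and clear $v$.

**Proposition 2.4.** *In the setting of either theorem, with $\varepsilon:=\delta^2/L$ in the nonconvex case, Algorithm 1 succeeds with $T\lesssim DT_0$ samples. Its state has $O\big(\frac dD\log\frac{r\sigma}{\varepsilon}+\log\log(dT)\big)$ bits.*

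*Proof.* Take $\alpha=4r^2/\varepsilon\le1/(8L)$ and $K=\lceil320(r\sigma/\varepsilon)^2\rceil$.

Fix a visit. Let $\mu_i$ and $\sigma_i^2$ be the mean and variance of the block gradient, so that $\sum_i\sigma_i^2\le\sigma^2$. After $k$ additions, $v$ has mean $k\mu_i$. Each rounding adds variance at most $\|v\|^2/K+d_i\sigma^2/(4d)$. Hence the variance $b_k$ of $v$ satisfies

$$b_{k+1}\le(1+1/K)\,b_k+2\sigma_i^2+K\|\mu_i\|^2+d_i\sigma^2/(4d).$$

Since $\sum_{k<K}(1+1/K)^k\le2K$, the displacement $p$ made by the visit obeys

$$\mathbb Ep=-\frac\alpha D\nabla\mathcal L,\qquad \mathbb E\|p\|^2\le\frac1D\Big(3\alpha^2\|\nabla\mathcal L\|^2+\frac{5\alpha^2\sigma^2}{K}+\frac{r^2}4\Big).$$

In the convex case, expand the squared distance to a minimizer and use $\|\nabla\mathcal L\|^2\le2L(\mathcal L-\min\mathcal L)$. Summing over $n=\lceil4DR^2/r^2\rceil$ visits gives, for the output,

$$\mathbb E[\mathcal L-\min\mathcal L]\le\frac{DR^2}{\alpha n}+\frac{5\alpha\sigma^2}K+\frac{r^2}{4\alpha}\le\frac{3\varepsilon}{16}.$$

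In the nonconvex case, the descent lemma with $n=\lceil8D\Delta/(Lr^2)\rceil$ gives

$$\mathbb E\|\nabla\mathcal L\|^2\le\frac{2D\Delta}{\alpha n}+\frac{5L\alpha\sigma^2}K+\frac{Lr^2}{4\alpha}\le\frac{3\delta^2}{16}.$$

In both cases $T=nK\lesssim DT_0$, and Markov's inequality gives success probability at least $13/16$.

It remains to count bits. By comparing volumes,

$$\big|\{x\in\mathbb Z^m:\|x\|\le Q\sqrt m\}\big|\le(CQ)^m\qquad(Q\ge1). \tag{2}$$

The integer vector $v/h$ has norm at most $2\sqrt{Kd_i}$, so it takes $O(d_i\log K)$ bits.

The bounds above show that $\mathbb E\|\nabla\mathcal L\|^2$, averaged over visits, is at most $L\varepsilon\le\sigma^2$. The sum of $\mathbb E\|v\|^2$ over all steps is therefore $O(T^3\sigma^2)$. With probability $0.99$, every exponent $e$ is $O(\log(dT))$ and fits in $O(\log\log(dT))$ bits. Halting on overflow leaves the success probability above $2/3$. ∎

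The hypotheses of both theorems give $\kappa\le r\sigma/\varepsilon\le\sqrt{T_0}\le\sqrt d$, and hence $S\ge d^{7/8}$. Thus $D=\lceil Cd\log(r\sigma/\varepsilon)/S\rceil$ is at most $d$, and the state fits in $S$ bits. This proves both upper bounds.

For comparison, the stateless update $\theta\gets\theta-\mathrm{Round}_q(\alpha g)$ has rounding variance at most $q\|\alpha g\|_1\le\alpha r\|g\|$. For $\alpha\le1/(4L)$, the same convex calculation gives error

$$O\big(R^2/(\alpha T)+\alpha\sigma^2+Lr^2+r\sigma\big).$$

So no state is needed above the floor $r\sigma$. Theorem 2.1 describes what happens below it.

## 3 Brief Literature Review

Li et al. [7] proved an error floor for SGD with stochastic rounding and contrasted it with methods that keep real-valued weights. Their results concern particular algorithms. Proposition 2.4 combines standard tools: random blocks [8], a random output iterate [9], and norm-scaled unbiased quantization [10]. The contribution of this paper is the lower bounds.

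The closest optimization lower bounds assume that each gradient is compressed before the algorithm uses it [11]. Memory lower bounds for estimation [12] charge for all stored information. Neither accounts for a small state beside freely writable weights. Memory–query bounds for exact oracles [13, 14] concern superlinear memory, and the nonconvex bounds in [15] concern zeroth-order access.

Braverman, Garg and Woodruff [16] showed that a streaming computation of majority carries logarithmically much information. Lemma A.4 is inspired by their accounting over time scales. It uses the relation between Fisher information and mutual information of Barnes and Özgür [17]. Reading the entropy increment of a random walk as a mutual information is classical [18]. The nonconvex instance follows the idea of revealing hidden directions one at a time [6, 19]. We add a gate that hides each direction until the previous one has been learned accurately.

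## 4 Conclusion and Discussions on Limitations

Below the rounding floor, samples and optimizer memory trade linearly. Keeping an accumulator for one block at a time attains this trade-off, even though it discards most of each gradient.

**Limitations.** The results are worst-case statements, and the matching method uses SGD's rule rather than Adam's. The model has a uniform grid without saturation and takes one gradient per sample, so it does not cover repeated passes over a small dataset. The tight bounds require $S\ge d\kappa^{-1/4}$. The nonconvex theorem requires $r\sigma\gg\Delta$, and the range $\delta^2/L\ll r\sigma\lesssim\Delta$ remains open.

## Appendix A: Lower Bound Analysis

We first bound the time needed to learn one hidden direction. The convex instance uses this bound once, and the nonconvex instance uses it $\Theta(L\Delta/\delta^2)$ times. The oracle is always

$$g^k=\nabla\mathcal L(\theta^k)+\frac{\sigma}{\sqrt d}\,\xi^k,\qquad \xi^k\sim\mathcal N(0,I)\ \text{independent}.$$

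### A.1 Learning One Direction

**Assumption A.1.** The vector $u$ is uniform on the unit sphere of a subspace $E\subseteq\mathbb R^d$ with $\dim E\ge d/2$. For some $0<\gamma\le G$ and $\rho\ge r$, with $\mathcal B=\{\|\theta\|\le\rho\}$, the losses $\mathcal L_u$ satisfy:

1. $\|\nabla\mathcal L_u\|\le G$ everywhere, and $\nabla\mathcal L_u(\theta)$ does not depend on $u$ for $\theta\notin\mathcal B$.
2. The map $u\mapsto\nabla\mathcal L_u(\theta)$ is $C^1$. Its derivative along the sphere is $A+A'$, where $\|A\|_{\rm op}\le\gamma$ and $\|A'\|_F\le G$.

**Proposition A.2.** *Under Assumption A.1, suppose that $C\log(2\rho/r)\le\kappa\le r\sigma/(G\rho)$ and $d\ge\kappa\sigma^2/\gamma^2$. Put*

$$\bar S=S+d\kappa^{-1/4},\qquad N=\Big\lceil c\,\frac{\sigma^2}{\gamma^2}\Big(1+\frac{d\log\kappa}{\bar S}\Big)\Big\rceil .$$

*Let $\nu$ map $\mathbb R^d$ into the unit ball, vanish outside $\mathcal B$, and not depend on $u$. Every $S$-bit optimizer started at a fixed state and a fixed grid point of $\mathcal B$ satisfies*

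$$\mathbb P\big(\langle\nu(\theta^k),u\rangle\ge\tfrac14\text{ for some }k<N\big)\le\tfrac1{10}.$$

*If the optimizer reads the weights, this holds after adding $d\log(2\rho/r)$ to $\bar S$.*

The proof uses two lemmas.

**Lemma A.3 (entropy of a grid increment).** *Let $X,X'$ be random vectors in $\mathbb Z^d$ of norm at most $Q\sqrt d$, and let $V=X'-X$. For every integer $m\ge1$,*

$$H(V)\le m\big[I(V;X)+I(V;X')\big]+8dQ/\sqrt m .$$

*Proof.* Given $V$, draw $m$ samples from the conditional law of $X$ and $m$ from that of $X'$, all independently. By conditional independence, the mutual information between $V$ and these samples is at most $m[I(V;X)+I(V;X')]$.

The difference of the two sample means has conditional mean $V$ and mean squared error at most $2Q^2d/m$. Round it to the nearest integer vector $\hat V$. This at most doubles each coordinate's error, so $\mathbb E\|V-\hat V\|^2\le8Q^2d/m$. For any $\beta>0$, Gibbs' inequality gives

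$$H(V\mid\text{samples})\le H(V-\hat V)\le\beta\,\frac{8Q^2d}m+d\log\sum_{j\in\mathbb Z}e^{-\beta j^2}\le\frac{8\beta Q^2d}m+\frac{2d}\beta .$$

Choose $\beta=\sqrt m/(2Q)$. ∎

**Lemma A.4 (accumulation across time scales).** *Let $Y_i$ be finite-valued and $z_i\in\mathbb R^d$, for $i\in\mathbb Z$. Suppose that, given $(Y_j,z_{j-1})_{j\le i}$, the law of $(z_i,Y_{i+1})$ depends only on $(i,Y_i)$ and satisfies $\mathbb Ee^{\langle a,z_i\rangle}\le e^{\|a\|^2/2}$ for all $a$. Suppose also that $z_i=0$ and $Y_{i+1}=Y_i$ unless $0\le i<N$. Define $\mathcal H(\ell)=\sum_iH(Y_{i+\ell}\mid Y_i)$. If $W$ is a power of two, then*

$$\mathcal I:=\mathbb E\Big\|\mathbb E\Big[\sum_iz_i\,\Big|\,Y_N\Big]\Big\|^2\le\frac{12\,\mathcal H(W)}{1+\log_2W}.$$

*Proof.* Write $Z_{i,j}=z_i+\dots+z_{j-1}$ and

$$F(\ell)=\frac1\ell\sum_i\mathbb E\big\|\mathbb E[Z_{i,i+\ell}\mid Y_i,Y_{i+\ell}]\big\|^2 .$$

Condition on all $Y_i$ with $i$ in one residue class modulo $\ell$. These determine $Y_N$. By the Markov property, the conditional mean of $\sum z_i$ is the sum of $\mathbb E[Z_{i,i+\ell}\mid Y_i,Y_{i+\ell}]$ over that class. These terms are martingale differences, hence orthogonal. Jensen's inequality and averaging over the classes give $\mathcal I\le F(\ell)$ for every $\ell$.

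Given $Y_i$, we have $\mathbb Ee^{\langle a,Z_{i,i+\ell}\rangle}\le e^{\ell\|a\|^2/2}$. The Donsker–Varadhan inequality with linear test functions therefore gives, for any finite-valued $U$,

$$\mathbb E\big\|\mathbb E[Z_{i,i+\ell}\mid Y_i,U]\big\|^2\le2\ell\,I(Z_{i,i+\ell};U\mid Y_i). \tag{3}$$

In particular, $F(1)\le2\mathcal H(1)$.

Now split $Z_{i,i+2\ell}$ into two halves and condition on $(Y_i,Y_{i+2\ell})$. For the first half, (3) and data processing bound the second moment of the conditional mean by

$$2\ell\,I(Y_{i+\ell};Y_{i+2\ell}\mid Y_i)=2\ell\big[H(Y_{i+2\ell}\mid Y_i)-H(Y_{i+2\ell}\mid Y_{i+\ell})\big].$$

For the second half, also conditioning on $Y_{i+\ell}$ can only increase that second moment, and $Y_i$ can then be dropped. Using $\|a+b\|^2\le3\|a\|^2+\frac32\|b\|^2$ and summing over $i$ yields

$$F(2\ell)\le3\big[\mathcal H(2\ell)-\mathcal H(\ell)\big]+\tfrac34F(\ell).$$

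Summing over dyadic $\ell<W$ gives $F(1)+F(2)+F(4)+\dots+F(W)\le12\mathcal H(W)$. Each term on the left is at least $\mathcal I$. ∎

*Proof of Proposition A.2.* Condition on the seed, and put $Q=\rho/r$. Let $W$ be the largest power of two not exceeding $\kappa^{1/4}$. We choose $c$ first and $C$ afterwards, and the implied constants below depend on neither. The hypotheses give

$$\kappa Q\le\sigma/G,\qquad \sigma^2/G^2\le d,\qquad \kappa^3\le d,\qquad W\le N\le d. \tag{4}$$

**Step 1: reduction to a score.** Fix a smooth $\zeta:\mathbb R\to[0,\pi/2]$ that equals $0$ below $1/8$ and $\pi/2$ above $1/4$. After drawing $g^k$, for $k<N$, toss a coin with heads probability $\sin^2\zeta(\langle\nu(\theta^k),u\rangle)$. On heads, stop and set $\hat u=\nu(\theta^k)$. If there is no head, set $\hat u=0$. The probability in the proposition is at most $8\,\mathbb E\langle\hat u,u\rangle$.

The score of this experiment is the gradient of its log-likelihood along the sphere. It equals

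$$\frac{\gamma\sqrt d}\sigma Z+Z',\qquad Z=\frac1\gamma\sum_{k:\,\theta^k\in\mathcal B}A(\theta^k)^\top\xi^k,$$

where the sum runs over the samples drawn, and $Z'$ collects the contributions of $A'$ and of the coins. A coin's score has second moment at most $4\|\zeta'\|_\infty^2$. The contributions are martingale differences, so $\mathbb E\|Z'\|^2\lesssim N(1+dG^2/\sigma^2)$.

For a $C^1$ vector field $\Psi$ on the sphere, the divergence theorem states that $\mathbb E\operatorname{div}\Psi=(\dim E-1)\,\mathbb E\langle\Psi(u),u\rangle$. Apply it to $\Psi(u)=\mathbb E[\hat u\mid u]$. We may differentiate the likelihood under the integral, because the horizon is finite and the Gaussian means and coin probabilities have bounded derivatives. With (4), this gives

$$\mathbb E\langle\hat u,u\rangle\lesssim\frac{\gamma}{\sigma\sqrt d}\,\big|\mathbb E\langle\h u,Z\rangle\big|+\frac1\kappa, \tag{5}$$

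where the inner product on the right is between $\hat u$ and $Z$.

**Step 2: a finite Markov chain.** Fix $u$. List the times $k<N$, up to stopping, at which $\theta^k\in\mathcal B$. At the $i$-th such time, counting from zero, set

$$\lambda_i=(k,s^k),\qquad x_i=\theta^k/q,\qquad Y_i=(\lambda_i,x_i),\qquad z_i=A(\theta^k)^\top\xi^k/\gamma .$$

After the list ends, keep $x_i$ unchanged, set $z_i=0$, and let $\lambda_i$ be "heads" or "timeout". For $i<0$, set $Y_i=Y_0$ and $z_i=0$.

Transition $i$ consists of the step at the $i$-th listed time together with any subsequent steps outside $\mathcal B$. This chain satisfies the hypotheses of Lemma A.4, and $Z=\sum z_i$. Heads can occur only in $\mathcal B$, so $Y_N$ determines $\hat u$. Therefore

$$\big|\mathbb E[\langle\hat u,Z\rangle\mid u]\big|\le\sqrt{\mathcal I}. \tag{6}$$

Put $V_i=x_{i+W}-x_i$ and $\Lambda_i=(\lambda_i,\lambda_{i+W})$. Only the at most $2N$ indices $-W\le i<N$ matter, and all sums below are over them. A label takes at most $N2^S+2$ values, so by (4) its entropy is $O(\bar S)$. Hence

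$$\mathcal H(W)\lesssim N\bar S+\sum_iH(V_i\mid\Lambda_i). \tag{7}$$

**Step 3: the weights absorb little entropy.** Define

$$e_i=H(x_i\mid\lambda_i),\qquad \iota_i=I(x_i;\,V_i,\lambda_{i+W}\mid\lambda_i).$$

Record the gradients drawn during transitions $i,\dots,i+W-1$. Give each one of three marks: heads, tails with the next iterate in $\mathcal B$, or tails with the next iterate outside $\mathcal B$. The marks and the clock determine where this record ends. Since (1) does not read the weights, $\lambda_i$ and the record determine $(V_i,\lambda_{i+W})$.

Compare the law of the record given $Y_i$ with a reference law that has $\mathcal N(0,\sigma^2I/d)$ gradients, uniform marks, and the same ending rule. The reference depends only on $\lambda_i$, so the expected KL divergence bounds $\iota_i$. By the chain rule, each entry contributes at most $dG^2/(2\sigma^2)+\log3$. Each sample belongs to at most $W$ records. With (4), we obtain

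$$\sum_i\iota_i\lesssim WN\,dG^2/\sigma^2. \tag{8}$$

Next, $I(V_i;x_i\mid\Lambda_i)\le\iota_i$, and

$$I(V_i;x_{i+W}\mid\Lambda_i)=H(x_{i+W}\mid\Lambda_i)-H(x_i\mid V_i,\Lambda_i)\le e_{i+W}-e_i+\iota_i .$$

Since $\|x_i\|\le Q\sqrt d$, Lemma A.3 applies conditionally on $\Lambda_i$. With $m=\lceil Q^2\sqrt\kappa\rceil$, it gives

$$H(V_i\mid\Lambda_i)\le m\,(e_{i+W}-e_i+2\iota_i)+8d\kappa^{-1/4}.$$

By (2), the differences $e_{i+W}-e_i$ telescope to at most $Wd\log(O(Q))\lesssim Wd\kappa$. By (4), $mW\le2\kappa^{-5/4}\sigma^2/G^2$. Substituting these bounds and (8) into (7) yields

$$\mathcal H(W)\lesssim N\bar S+d\kappa^{-1/4}\sigma^2/\gamma^2. \tag{9}$$

If the optimizer reads the weights, replace this step by the bound $H(V_i\mid\Lambda_i)\lesssim d\log(2Q)$ from (2). Then (9) holds with the enlarged $\bar S$.

**Step 4: conclusion.** We also have $\mathcal I\le\mathbb E\|Z\|^2\le Nd$. Combining this with Lemma A.4 and (9) gives, for every $u$,

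$$\frac{\gamma^2\mathcal I}{\sigma^2d}\lesssim\frac{\gamma^2N}{\sigma^2}\min\Big\{1,\frac{\bar S}{d\log\kappa}\Big\}+\kappa^{-1/4}\lesssim c+\kappa^{-1/4}.$$

By (5) and (6), $\mathbb E\langle\hat u,u\rangle\le1/80$ when $c$ is small and $C$ is large. ∎

### A.2 The Convex Instance

*Proof of the lower bound in Theorem 2.1.* Let $\psi$ be smooth and convex, with $\psi(t)=0$ for $t\le-1$ and $\psi(t)=t$ for $t\ge1$. For a unit vector $u$, set

$$b(x)=2\sqrt{1+\|x\|^2}-8,\qquad f_u(x)=b(x)+\psi\big(-\langle u,x\rangle-b(x)\big).$$

The map $(a,b)\mapsto b+\psi(a-b)$ is convex and nondecreasing in both arguments, so $f_u$ is convex. It equals $b$ when $\|x\|\ge9$. Its gradient is $\nabla b-\psi'\cdot(u+\nabla b)$. This gradient and its derivatives in $x$ and $u$ are bounded by absolute constants.

We have $f_u(2u)=-2$ and $f_u(x)\ge\max\{-\langle u,x\rangle,b(x)\}$. Thus every minimizer has norm at most $3$. Every point within $1$ of the minimum value has $\langle u,x\rangle\ge1$ and $\|x\|\le4$.

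Take $\mathcal L_u(\theta)=\varepsilon f_u(3\theta/R)$, which is admissible because $\varepsilon\le cLR^2$. Assumption A.1 holds with $E=\mathbb R^d$, $\rho=3R$, $A'=0$ and $\gamma=G=C_1\varepsilon/R$, for an absolute $C_1\ge1$.

Apply Proposition A.2 with $\kappa/(3C_1)$ in place of $\kappa$, and with $\nu(\theta)=\theta/\|\theta\|$ on $\mathcal B\setminus\{0\}$. Every successful output has $\langle\nu(\theta),u\rangle\ge1/4$. With fewer than $N$ samples, the success probability averaged over $u$ is therefore at most $1/10$. Since $\bar S\asymp S$, we have $N\gtrsim T_0(1+d\log\kappa/S)$. ∎

### A.3 The Nonconvex Instance

Let $a_0=1/1440$, and let $\mathrm{clip}$ denote truncation to $[0,1]$. Define $p$ by mollifying $y\mapsto\mathrm{clip}(2y-4a_0)$ with a smooth probability density supported in $[-a_0,a_0]$. Then $0\le p\le1$ and $0\le p'\le2$. Also, $p=0$ on $(-\infty,a_0]$ and $p=1$ on $[3/4,\infty)$. From $0\le\mathrm{clip}(2y)-p(y)\le1/240$ we get

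$$|y-p(y)|\ge\operatorname{dist}(y,\{0,1\})-\tfrac1{240}\ \text{ for all }y,\qquad y-p(y)\le\tfrac1{240}\ \text{ for }y\le\tfrac12. \tag{10}$$

Put $P(y)=\int_0^yp$. Fix a smooth $\omega:\mathbb R\to[0,1]$ that equals $1$ below $1$ and $0$ above $2$, with $|\omega'|\le2$.

For an integer $M\ge2$, let $\chi(x)=\omega(\|x\|/(10\sqrt M))$. Let $\phi$ be the Huber function that equals $\|x\|^2/2$ up to radius $20\sqrt M$ and is linear in $\|x\|$ beyond it. For $t\le M$ and orthonormal $u_1,\dots,u_t$, write

$$y_s=\langle u_s,x\rangle,\qquad w_t(x)=x-\sum_{s\le t}p(y_s)u_s .$$

Let $j$ be the first index $s\le t$ with $y_s<1/2$. Define the gate $\Gamma_t(x)=\omega(10\|w_t(x)\|)\,y_j$, and set $\Gamma_t(x)=0$ if there is no such index. Finally, let

$$f_t(x)=\phi(x)-\chi(x)\sum_{s\le t}P(y_s)-\frac{\Gamma_t(x)}{120},$$

$$\mathcal C_t=\big\{x:\ \|w_t(x)\|\le\tfrac15,\ \ y_1,\dots,y_t\ge\tfrac12\big\}.$$

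**Lemma A.5 (properties of the instance).**

1. *The function $f_t$ is $O(1)$-smooth, and $f_t(0)-\inf f_t\le M$.*
2. *If $\|\nabla f_M(x)\|<1/240$, then $\|x\|\le10\sqrt M$ and $y_M\ge1/2$.*
3. *Let $x\notin\mathcal C_t$. If $\|x\|>20\sqrt M$, or if $|y_s|<a_0$ for all $s>t$, then $\nabla f_M(x)=\nabla f_t(x)$.*
4. *For fixed $u_1,\dots,u_{t-1}$, the family $f_t$ indexed by $u_t$ satisfies conditions 1 and 2 of Assumption A.1, with $\rho=20\sqrt M$, $\gamma=O(1)$ and $G=O(\sqrt M)$.*
5. *On $\mathcal C_t$, we have $\|x\|\le2\sqrt M$ and $\|w_{t-1}(x)-u_t\|\le1/5$.*

*Proof.* Since $\langle w_t,u_s\rangle=y_s-p(y_s)$, (10) shows that every $y_s$ with $s\le t$ is within $1/4$ of $\{0,1\}$ wherever $\|w_t\|<0.21$. On that open set, $j$ is locally constant and $|y_j|\le1/4$. The gate vanishes where $\|w_t\|\ge1/5$, so $\Gamma_t$ is smooth. On $\mathcal C_t$ we get $y_t\ge3/4$ and hence $p(y_t)=1$. Together with $\|x-w_t\|\le\sqrt M$, this proves part 5.

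*Part 1.* By orthonormality, $\nabla w_t=I-\sum_sp'(y_s)u_su_s^\top$ has norm at most $1$, and $\|\nabla^2w_t\|\le\|p''\|_\infty$. Thus $\|\nabla\Gamma_t\|\le6$ and $\|\nabla^2\Gamma_t\|\lesssim1$.

The sum $\sum_sP(y_s)$ lies in $[0,\sqrt M\|x\|]$. Its gradient has norm at most $\sqrt M$, and its Hessian has norm at most $2$. Moreover, $\|\nabla\chi\|\le1/(5\sqrt M)$ and $\|\nabla^2\chi\|\lesssim1/M$. So the middle term of $f_t$ has gradient norm at most $5\sqrt M$ and Hessian norm $O(1)$. Finally, $f_t(0)=0$ and

$$f_t(x)\ge\phi(x)-\sqrt M\|x\|-1\ge-M/2-1\ge-M .$$

*Part 2.* If $\|x\|>10\sqrt M$, the gate vanishes and $\|\nabla f_M\|\ge5\sqrt M$. Otherwise $\nabla f_M=w_M-\nabla\Gamma_M/120$. This has norm at least $1/20$ when $\|w_M\|\ge1/10$. If $\|w_M\|<1/10$ and $j$ exists, then (10) gives

$$\langle\nabla f_M,u_j\rangle=y_j-p(y_j)-\tfrac1{120}\le-\tfrac1{240}.$$

In the remaining case, all $y_s\ge1/2$.

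*Part 3.* Beyond radius $20\sqrt M$, both functions equal $\phi$. In the other case, $p(y_s)$ and $P(y_s)$ vanish near $x$ for $s>t$, so $w_M=w_t$ there. Since $x\notin\mathcal C_t$, either both gates vanish near $x$ or they use the same index $j\le t$.

*Part 4.* Condition 1 follows from the bounds above. For condition 2, vary $u_t$ in a unit direction $v\perp u_1,\dots,u_t$. The derivative of the middle term's gradient is

$$-\chi\,p(y_t)\,v-\langle v,x\rangle\big(\chi\,p'(y_t)u_t+p(y_t)\nabla\chi\big).$$

As a map of $v$, the first part has operator norm at most $1$. The second has rank at most one and norm $O(\sqrt M)$, and we take it as $A'$.

On the support of the gate, $|\langle v,x\rangle|=|\langle v,w_t\rangle|\le1/5$. Hence $y_j$, $u_j$, $w_t$ and $\nabla w_t$ all have $O(1)$ derivatives in direction $v$. The same is then true of $\nabla\Gamma_t$. ∎

We can now prove the remaining lower bounds.

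*Proof of the lower bound in Theorem 2.2.* Let $C_2\ge1$ bound the smoothness constants in Lemma A.5. Draw $u_1,\dots,u_M$ as a uniformly random orthonormal family, and set

$$\tau=300C_2\delta/L,\qquad \mathcal L_t(\theta)=300\,\delta\tau\,f_t(\theta/\tau),\qquad M=\lfloor c_2L\Delta/\delta^2\rfloor .$$

These losses are $L$-smooth. They have $\rho=20\tau\sqrt M$, and we may take $\gamma\asymp\delta$ and $G\asymp\delta\sqrt M$ with $\delta\le\gamma\le G$. For a small absolute $c_2$, both the initial gap and $G\rho$ are at most $\Delta$. The condition $\delta^2\le cL\Delta$ ensures that $M\ge2$.

Since $Lr\le\delta$, we have $\sigma/\delta=\kappa\Delta/(r\delta)\ge M$, and hence $d\ge\kappa T_0\ge\kappa M^3$. All hypotheses of Proposition A.2 now hold for each $u_t$, given its predecessors. The resulting horizon satisfies

$$N\asymp\frac{\sigma^2}{\delta^2}\Big(1+\frac{d\log\kappa}S\Big).$$

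Let $T\le(M-1)N/2$. Consider an auxiliary run that begins in phase $1$. At each iterate, increase the phase $t$ as long as $t<M$ and $\theta/\tau\in\mathcal C_t$. Then answer using $\mathcal L_t$. After time $T$, extend the optimizer by zero updates.

When phase $t$ begins, the iterate lies in $\mathcal B$, and $u_t$ is conditionally uniform on the sphere orthogonal to its predecessors. Apply Proposition A.2 with $\nu(\theta)$ equal to the normalization of $w_{t-1}(\theta/\tau)$ on $\mathcal B$. By Lemma A.5(5), the phase ends after fewer than $N$ samples with conditional probability at most $1/10$.

To reach phase $M$ by time $T$, at least half of the first $M-1$ phases must end this early. By Markov's inequality, that has probability at most $1/5$.

During phase $t$, each later direction is conditionally uniform on a sphere in dimension at least $d-M$. By the spherical cap bound, the probability that some iterate $x=\theta^k/\tau$, with $k\le T$ and $\|x\|\le20\sqrt M$, has $|\langle u_s,x\rangle|\ge a_0$ for a later direction is at most

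$$2(T+1)M\exp\Big(-\frac{(d-M)a_0^2}{800M}\Big)\le\frac1{10}.$$

Here we used $T\le d^2$, $M\le d^{1/3}$, and the fact that $d\ge\kappa$ is large.

Outside this event, Lemma A.5(3) shows that the auxiliary run coincides with the run on $\mathcal L_M$ driven by the same noise. If phase $M$ has also not begun, Lemma A.5(2) gives $\|\nabla\mathcal L_M(\theta^T)\|\ge300\delta/240>\delta$.

The average success probability is therefore at most $3/10$, so some fixed orthonormal family defeats the optimizer. We conclude that

$$T^*(S)>(M-1)N/2\gtrsim T_0\Big(1+\frac{d\log\kappa}S\Big).\qquad∎$$

*Proof of Theorem 2.3.* Repeat the two proofs using the last sentence of Proposition A.2. We have $\rho=3R$ in the convex instance and $\rho\lesssim\sqrt{\Delta/L}$ in the nonconvex instance, which gives the stated replacements for $S$. ∎
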